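\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[plain]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A Sampling Proof of the Oracle Solution to the\\ Archetype Discovery Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{archetype discovery problem} asks for the best way to report $N$ heterogeneous policy effects using only $K$ numbers. Montiel Olea, Velez, Xu, Yu, and Zhang (2026) prove that, under weighted squared loss, the answer is weighted $K$-means clustering of the effects. Their proof, like the classical proofs in quantization theory, combines two optimality principles: the nearest-neighbor rule and the least-squares property of the mean. We give a one-paragraph proof of optimality that needs only the second. Draw one covariate value at random from each level set of the effects. On every such sample a report induces a clustering, and the sample loss is unbiased for the true loss. The equality case identifies all optimal reports. We also derive the minimax and regret guarantees for the plug-in rule from a single inequality, with a bound that does not grow with the number of covariate values.
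\end{abstract}

\section{Introduction}

A researcher knows the effect $\phi(x)$ of a policy at each point $x$ of a discrete covariate space $\mathcal X$. These effects take $N$ different values, but the policymaker who must act on them will read a report containing at most $K$. The researcher has to decide which covariate values to pool and what to report for each pool. \citet{breza} call this the problem of \emph{archetype discovery}.

Recently, \citet{source}---henceforth MVXYZ---studied the problem with the tools of decision theory. According to their main result (their Theorem 1), weighted mean-squared error is minimized by applying weighted $K$-means to the $N$ scalar effects and reporting the cluster means. The procedure resembles the \emph{Sorted Group Average Treatment Effects} of \citet{gates}, with clusters in place of quantile groups.

Two things stand between the definitions and this theorem. First, a report is a function of $x$, so it can separate covariate values that have the same effect, which no clustering of the effects can do. Second, clusters and archetype sets coincide only if the $K$ cluster means are different.

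In this paper we give a simpler proof. The earlier proofs that we know of address the first point with the \emph{nearest-neighbor rule} of \citet{lloyd}. Given a report, they build a second one by moving each effect to the closest reported value, and they show that the loss does not increase. This is the lower bound in Appendix A.1 of MVXYZ. It is also how the corresponding result is proved in quantization theory, where the shortest treatment we know is \citet[Proposition 1]{pages}.\footnote{See also \citet{graf} and \citet[Theorem 2.3]{grelier}. These works allow for general distributions, and part of their length is due to that generality.}

Our first result is a proof of the theorem, restated as Theorem~\ref{thm:oracle}, that does without this rule. We leave the report as it is and evaluate it on a stratified sample with one draw from each level set of $\phi$. The sample contains each effect exactly once, so there are no equal effects for the report to separate. Its sample loss is therefore at least the optimal $K$-means cost, and taking expectations finishes the argument. Two more sentences show that the cluster means are different, a fact that the statement in MVXYZ requires and their proof leaves implicit.

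The ingredients are old. Unbiasedness of stratified sampling is textbook material \citep{cochran}. Redrawing an observation conditionally on a statistic is familiar from the theory of sufficiency \citep{halmos}. The closest idea in quantization is that a randomized quantizer can be viewed as a mixture of deterministic ones and cannot outperform the best of them; see \citet{yuksel} and \citet{kurkoski}. Spending an unused value to lower the loss is the usual way of showing that an optimal quantizer has full size \citep[Proposition 1(b)]{pages}. What we contribute is the proof assembled from them.

Our second result, Theorem~\ref{thm:plugin}, concerns a researcher who clusters an estimate of $\phi$. MVXYZ show that this plug-in rule is approximately minimax and has small regret (their Theorems 3 and 4). They give two separate proofs, which rely on subgaussian tail bounds and a maximal inequality. We obtain both conclusions at once by expanding a square, as in the \emph{basic inequality} of least-squares theory \citep{geer}.

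Section~\ref{sec:framework} sets up the oracle problem, states its solution, and compares the proofs. Section~\ref{sec:unknown} turns to estimated effects. Section~\ref{sec:example} works through a small example, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the proofs, none of which relies on a cited result.

\section{Basic Framework}\label{sec:framework}

\subsection{The archetype discovery problem}

Let $\mathcal X$ be finite or countable, and let $p$ be a strictly positive probability mass function on it. The function $\phi:\mathcal X\to\mathbb R$ takes $N$ distinct values $\phi_1,\dots,\phi_N$. Define its \emph{level sets} and their masses by
\[
G_i\equiv\{x\in\mathcal X\mid \phi(x)=\phi_i\},\qquad p_i\equiv\sum_{x\in G_i}p(x),
\]
and write $i(x)$ for the index of the level set that contains $x$.

Fix $1\le K\le N$. A \emph{report} is a function $\bar\phi:\mathcal X\to\mathbb R$ with at most $K$ values, and $\bar\Phi_K$ is the set of all reports. The level sets of a report are its \emph{archetype sets}. An \emph{oracle solution} is a minimizer over $\bar\Phi_K$ of
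\[
L(\bar\phi;\phi,p)\equiv\sum_{x\in\mathcal X}p(x)\big(\phi(x)-\bar\phi(x)\big)^2 .
\]

\subsection{Oracle solution by stratified sampling}

A \emph{$K$-clustering} is a surjection $c:\{1,\dots,N\}\to\{1,\dots,K\}$. Its cluster means and its weighted $K$-means cost are
\[
\mu_k(c)\equiv\frac{\sum_{i:\,c(i)=k}p_i\phi_i}{\sum_{i:\,c(i)=k}p_i},
\qquad
W(c)\equiv\sum_{i=1}^N p_i\big(\phi_i-\mu_{c(i)}(c)\big)^2 .
\]
Each $K$-clustering defines a report $\bar\phi_c(x)\equiv\mu_{c(i(x))}(c)$. Both $\phi$ and $\bar\phi_c$ are constant on each $G_i$, so
\begin{equation}\label{eq:LW}
L(\bar\phi_c;\phi,p)=W(c).
\end{equation}

\begin{theorem}[MVXYZ, Theorem 1]\label{thm:oracle}
Suppose that $c^*$ minimizes $W$ among $K$-clusterings. Then $\bar\phi^*\equiv\bar\phi_{c^*}$ is an oracle solution. Its values $\bar\phi^*_k\equiv\mu_k(c^*)$, $k=1,\dots,K$, are distinct, and its archetype sets are
\[
\mathcal A_k^*\equiv\{x\in\mathcal X\mid\bar\phi^*(x)=\bar\phi_k^*\}=\{x\in\mathcal X\mid c^*(i(x))=k\}.
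\]
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:oracle}.
\end{proof}

The optimality argument fits in one line. If $x_i$ is drawn from $p$ conditionally on $G_i$, then every report satisfies
\[
L(\bar\phi;\phi,p)=\mathbb E\left[\sum_{i=1}^Np_i\big(\phi_i-\bar\phi(x_i)\big)^2\right]\ \ge\ W(c^*)=L(\bar\phi^*;\phi,p).
\]
The inequality holds sample by sample, because the sum in brackets is the cost of a clustering whose centers need not be its means.

\begin{rem}[\emph{Comparison with earlier proofs}]
MVXYZ introduce the class of reports that are measurable with respect to $\phi$, rewrite the problem on that class, and prove matching upper and lower bounds. \citet{pages} introduces a minimization over sets of centers, proves that it has a solution, and projects onto that solution. Both proofs can be shortened, but what remains is a nearest-neighbor reassignment followed by the passage to cluster means. Here the first of these two optimization steps is replaced by the law of total expectation. There is no auxiliary problem, no comparison of distances to different centers, and no tie-breaking. The sample does not even depend on the report. \qed
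\end{rem}

Because the sampling step is an identity, the case of equality is easy to read off.

\begin{corollary}\label{cor:converse}
Every oracle solution equals $\bar\phi_c$ for some $K$-clustering $c$ that minimizes $W$.
\end{corollary}

\begin{proof}
Given in Appendix~\ref{app:converse}.
\end{proof}

MVXYZ point out, in their Remark 1, that \emph{some} oracle solution has archetype sets that are unions of level sets of $\phi$. By the corollary, this is true of \emph{every} oracle solution. The nearest-neighbor route reaches this conclusion through a further result, namely that no effect lies on the boundary between two optimal cells \citep[Theorem 4.2]{graf}.

\section{Archetype Discovery when $\phi$ is estimated}\label{sec:unknown}

Now let $\mathcal X$ be finite, and suppose that the researcher observes only
\begin{equation}\label{eq:model}
\hat\phi(x)=\phi(x)+\frac{\sigma_x}{\sqrt I}\,u_x,\qquad \{u_x\}_{x\in\mathcal X}\sim P,
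\end{equation}
where $\sigma_x\ge0$ and $I>0$ are known. Fix $B>0$. Let $\Theta$ be any nonempty set of parameters $\theta=(\phi,P)$ such that
\begin{equation}\label{eq:moments}
|\phi(x)|\le B,\qquad \mathbb E_P[u_x]=0,\qquad \mathbb E_P[u_x^2]\le1\qquad\text{for all }x\in\mathcal X.
\end{equation}
The errors may be dependent across $x$. This covers the parameter spaces of MVXYZ, who also require subgaussian errors.

Write $\bar\Phi_K(B)$ for the reports with values in $[-B,B]$. A \emph{decision rule} is a measurable map $d$ from $\hat\phi$ to $\bar\Phi_K(B)$. Its risk and the minimax value are
\[
R(d,\theta)\equiv\mathbb E_\theta\big[L(d(\hat\phi);\phi,p)\big],\qquad
V(I,\Theta)\equiv\inf_d\sup_{\theta\in\Theta}R(d,\theta).
\]
Let $d_{\textrm{plug-in}}$ be any decision rule that minimizes $L(\,\cdot\,;\hat\phi,p)$ over $\bar\Phi_K(B)$ at every $\hat\phi$.

\begin{theorem}[Regret and $\varepsilon$-minimaxity of the plug-in rule]\label{thm:plugin}
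Assume \eqref{eq:model} and \eqref{eq:moments}, and set $\delta_I\equiv 2B\sum_{x}p(x)\sigma_x/\sqrt I$. For every $I>0$ and $\theta\in\Theta$,
\begin{equation}\label{eq:regret}
R(d_{\textrm{plug-in}},\theta)-\inf_{\bar\phi\in\bar\Phi_K(B)}L(\bar\phi;\phi,p)\le\delta_I .
\end{equation}
Consequently,
\begin{equation}\label{eq:minimax}
V(I,\Theta)\le\sup_{\theta\in\Theta}R(d_{\textrm{plug-in}},\theta)\le V(I,\Theta)+\delta_I .
\end{equation}
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:plugin}.
\end{proof}

Let $\bar\sigma\equiv\max_x\sigma_x$, so that $\delta_I\le2B\bar\sigma/\sqrt I$. By \eqref{eq:minimax}, the plug-in rule is $\varepsilon$-minimax once $I\ge(2B\bar\sigma/\varepsilon)^2$. This is Theorem 3 of MVXYZ, without their assumption that an exact minimax rule exists. Their Theorem 4 bounds minimax regret by $8B\bar\sigma\sqrt{2\log(2|\mathcal X|)/I}$. That quantity is at least $\delta_I$, so their bound follows from \eqref{eq:regret}. The logarithm disappears because our proof needs only the $p$-weighted average of the absolute estimation errors, whereas theirs controls the maximum.

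\section{Illustrative Example}\label{sec:example}

Take four equally likely covariate values with effects $(0,1,1,3)$, and let $K=2$. Splitting the population into equal halves and reporting their means gives $\bar\phi=(\tfrac12,\tfrac12,2,2)$, with loss $5/8$. This report separates the two points with effect $1$, so it does not come from a clustering of the effects.

The level sets have masses $(\tfrac14,\tfrac12,\tfrac14)$. There are two equally likely samples, according to which point with effect $1$ is drawn:
\begin{center}
\begin{tabular}{cccc}
\hline
Values reported for $(0,1,3)$ & Sample loss & Induced clusters & $W(c)$\\
\hline
$(1/2,\,1/2,\,2)$ & $7/16$ & $\{0,1\},\{3\}$ & $1/6$\\
$(1/2,\,2,\,2)$ & $13/16$ & $\{0\},\{1,3\}$ & $2/3$\\
\hline
\end{tabular}
\end{center}
The sample losses average to $5/8$, and each exceeds the cost of the clustering it induces. In the second row the effect $1$ is assigned to $2$, although $1/2$ is closer. The nearest-neighbor rule would correct this assignment, while the sampling proof can leave it alone.

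\section{Conclusion}\label{sec:conclusion}

We showed that the optimality of weighted $K$-means for archetype discovery follows from two facts: stratified sampling is unbiased, and a mean minimizes squared error. We also showed that the minimax and regret guarantees for the plug-in rule need only two moments of the estimation error.

The nearest-neighbor rule remains useful for other purposes. It explains why optimal clusters are intervals, which matters for computing $c^*$ by dynamic programming, and it applies directly to a continuum of effects. Neither is part of Theorem~\ref{thm:oracle}. We have not revisited the results of MVXYZ on average risk, which already follow from a short bias--variance decomposition, or those on abstention.

\appendix

\section{Proofs of Main Results}\label{app}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

\emph{Optimality:} Fix $\bar\phi\in\bar\Phi_K$. Independently for each $i$, draw $x_i$ from $G_i$, choosing the point $x$ with probability $p(x)/p_i$. The sample loss $S\equiv\sum_ip_i\big(\phi_i-\bar\phi(x_i)\big)^2$ has mean
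\begin{equation}\label{eq:unbiased}
\mathbb E[S]=\sum_{i=1}^N\sum_{x\in G_i}p(x)\big(\phi_i-\bar\phi(x)\big)^2=L(\bar\phi;\phi,p).
\end{equation}
For any realized sample, group the indices $i$ by the value of $\bar\phi(x_i)$. There are at most $K$ groups, and since $K\le N$ we can subdivide them into exactly $K$ nonempty ones. Call the resulting $K$-clustering $c$. Within each cluster, $\mu_{c(i)}(c)-\bar\phi(x_i)$ is constant and the terms $p_i\big(\phi_i-\mu_{c(i)}(c)\big)$ sum to zero, so
\begin{equation}\label{eq:sample}
S=W(c)+\sum_{i=1}^Np_i\big(\mu_{c(i)}(c)-\bar\phi(x_i)\big)^2\ \ge\ W(c^*).
\end{equation}
Taking expectations and using \eqref{eq:LW} gives $L(\bar\phi;\phi,p)\ge W(c^*)=L(\bar\phi^*;\phi,p)$.

\medskip
\noindent\emph{Archetype sets:} If two of the means $\mu_k(c^*)$ were equal, $\bar\phi^*$ would take fewer than $K\le N$ values and would therefore differ from $\phi$ at some point $x$. Changing its value at that one point to $\phi(x)$ would give a report in $\bar\Phi_K$ with strictly smaller loss, contradicting optimality. So the means are distinct, and $\bar\phi^*(x)=\mu_k(c^*)$ holds exactly when $c^*(i(x))=k$. \qed

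\subsection{Proof of Corollary \ref{cor:converse}}\label{app:converse}

Let $\bar\phi$ be an oracle solution, so that $\mathbb E[S]=W(c^*)$ by \eqref{eq:unbiased} and Theorem~\ref{thm:oracle}. Every sample has positive probability, so equality holds in \eqref{eq:sample} for every sample. That is, the clustering $c$ obtained from the sample minimizes $W$, and $\bar\phi(x_i)=\mu_{c(i)}(c)$ for all $i$. Multiplying by $p_i$ and summing gives
\[
\sum_{i=1}^Np_i\,\bar\phi(x_i)=\sum_{i=1}^Np_i\,\phi_i\qquad\text{for all }(x_1,\dots,x_N)\in G_1\times\dots\times G_N .
\]
Varying $x_i$ alone shows that $\bar\phi$ is constant on $G_i$. Hence $\bar\phi=\bar\phi_c$, where $c$ is the clustering obtained from any one sample. \qed

\subsection{Proof of Theorem \ref{thm:plugin}}\label{app:plugin}

Write $\langle f,g\rangle\equiv\sum_xp(x)f(x)g(x)$, $e\equiv\hat\phi-\phi$, and $\hat d\equiv d_{\textrm{plug-in}}(\hat\phi)$. For any function $f$ on $\mathcal X$,
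\[
L(f;\hat\phi,p)=L(f;\phi,p)+2\langle e,\phi-f\rangle+\langle e,e\rangle .
\]
Fix a nonrandom $\bar\phi\in\bar\Phi_K(B)$. Substituting this expansion into $L(\hat d;\hat\phi,p)\le L(\bar\phi;\hat\phi,p)$ and using $|\hat d|\le B$ gives
\[
L(\hat d;\phi,p)-L(\bar\phi;\phi,p)\ \le\ 2\langle e,\hat d-\bar\phi\rangle\ \le\ 2B\sum_{x\in\mathcal X}p(x)|e(x)|-2\langle e,\bar\phi\rangle .
\]
By \eqref{eq:moments} and the Cauchy--Schwarz inequality, $\mathbb E_\theta[e(x)]=0$ and $\mathbb E_\theta|e(x)|\le\sigma_x/\sqrt I$. The right-hand side thus has expectation at most $\delta_I$. Since $\bar\phi$ was arbitrary, \eqref{eq:regret} follows.

Any decision rule $d$ takes values in $\bar\Phi_K(B)$, so $R(d,\theta)$ is at least the infimum in \eqref{eq:regret}. Therefore $R(d_{\textrm{plug-in}},\theta)\le R(d,\theta)+\delta_I$. Taking the supremum over $\theta$ and then the infimum over $d$ yields the upper bound in \eqref{eq:minimax}. The lower bound holds because $d_{\textrm{plug-in}}$ is itself a decision rule. \qed

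\end{document}
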